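# Bilevel programs with a randomly perturbed convex lower level: smoothness, barrier consistency and unbiased gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-stage stochastic bilevel programs whose lower level is a smooth convex program with uniformly bounded KKT pairs. The follower's cost vector and right-hand sides carry additive noise with a compactly supported $C^k$ joint density; a fixed convex constraint set may remain unperturbed. Strong convexity, linear independence and strict complementarity are not assumed, so the follower's response may be discontinuous. We prove that the leader's expected objective is nevertheless $C^k$, with derivative bounds polynomial in the dimensions and problem constants. The Tikhonov-regularized interior-penalty relaxation approximates it in $C^{k-1}$ at the sharp rate $\varepsilon\ln(1/\varepsilon)$. For the relaxation with $N$ scenarios, $C^2$ upper-level data and no unperturbed lower-level constraints, the gradients converge uniformly and almost surely to the true gradient if $\varepsilon\to0$ and $N\varepsilon/\ln N\to\infty$. If $N\varepsilon/\ln N\to0$, spurious local minimizers can become dense. When the density is known, one strongly convex problem with a fixed regularization parameter yields a bounded, exactly unbiased gradient estimate. Without upper-level expectation constraints, $O(\delta^{-3})$ exact solutions of such problems give a point that is $\delta$-stationary in expectation.

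**Keywords:** stochastic bilevel program; Tikhonov-regularized interior penalty; gradient consistency; normal map

**MR Subject Classification:** 90C15; 90C30; 90C31

## §1 Introduction

In a bilevel program, a leader chooses a decision and pays a cost that depends on the optimal reply of a follower (see [1]). In pricing, network design and the learning of optimization models, the leader often commits before the follower's costs and capacities are known.

This paper considers the resulting problem

$$
(\mathrm{SBP})\quad \min_{x\in X}\ \Phi(x):=\mathbb E\,F(x,y(x,\xi))\quad \text{s.t.}\quad \Gamma_i(x):=\mathbb E\,G_i(x,y(x,\xi))\le0,\quad i=1,\dots,m, \tag{1}
$$

where $y(x,\xi)$ solves the lower-level problem

$$
(\mathrm P_{x,\xi})\quad \min_{y\in Y}\ f(x,y)-c^\top y\quad\text{s.t.}\quad g_i(x,y)+b_i\le0,\quad i=1,\dots,l. \tag{2}
$$

Here $X\subset\mathbf R^{n_1}$ is compact and convex, $Y\subset\mathbf R^{n_2}$ is closed and convex, and $f,g_i$ are convex in $y$. The random vector $\xi=(c,b)\in\mathbf R^d$, $d=n_2+l$, has a density $\rho$. Linear programs whose matrix depends on $x$ are included. The solution of (2) will be almost surely unique, so the optimistic and pessimistic models agree.

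Earlier work can be grouped by its treatment of the lower level: through the solution function, through the regularizing effect of the expectation, or through smoothed optimality conditions.

Methods based on the solution function need that function to be regular. For a strongly monotone lower level and a Lipschitz implicit objective, Cui, Shanbhag and Yousefian [2] reach a root-mean-square residual $\delta$ for a smoothed surrogate with $O(\delta^{-4})$ lower-level solutions. For a merely convex deterministic lower level, the implicit objective can be discontinuous, and [3] gives hardness results for finding small gradients.

The regularizing effect of the expectation is known for linear followers. Burtscheidt, Claus and Dempe [4] prove continuous differentiability for a fixed matrix and a random right-hand side. Claus [5] studies continuity under a random cost. Berthet et al. [6] obtain smoothness for a perturbed cost over a fixed polytope. In [4, 6] the parameter translates the noise, so the expectation is a convolution. This is no longer so when $x$ rotates a constraint or changes a curvature.

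The third approach uses the Tikhonov-regularized interior penalty of Borges, Sagastizábal and Solodov [7],

$$
f_\varepsilon^r(x,y,\xi)=f(x,y)-c^\top y-\varepsilon\sum_{i=1}^l\ln\{-g_i(x,y)-b_i\}+\frac{\varepsilon r}{2}\|y\|^2,\qquad r>0. \tag{3}
$$

Du, Xu and Duan [8] replace a deterministic lower level by the stationarity equation of (3) and apply sequential quadratic programming (SQP). Their limit points are weakly stationary for the KKT reformulation, provided certain multiplier sequences stay bounded. Gradient consistency of a related smoothing is proved in [9] under linear independence and the strong second-order condition. Jiang et al. [10] prove convergence of barrier gradients at strictly complementary points, and observe that it cannot be uniform. Barrier gradients are also used to train models through linear programs [11], although the exact solution is piecewise constant in the cost.

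The question behind this approach is whether the derivatives of the relaxation approximate those of the bilevel problem. We answer it for (SBP). Let $y^\varepsilon(x,\xi)$ minimize (3) over $Y$, and define $\Phi^\varepsilon,\Gamma_i^\varepsilon$ by putting $y^\varepsilon$ in (1). Assumptions 2.1–2.3 ask for smooth data, bounded KKT pairs and a compactly supported $C^k$ density. Under them we prove the following, with constants polynomial in the problem parameters for fixed $k$.

1. The function $\Phi$ is $C^k$, even if $F$ is only measurable in $y$ (Theorem 2.1).
2. The error $\Phi^\varepsilon-\Phi$ is $O(\varepsilon\ln(1/\varepsilon))$ in $C^{k-1}$, and this rate is sharp (Theorem 2.2, Example 4.1).
3. Suppose $Y=\mathbf R^{n_2}$ and $F,G_i\in C^2$. Apply the relaxation of [8] to $N$ scenarios, with $\varepsilon\to0$ and $N\varepsilon/\ln N\to\infty$. Under an upper-level constraint qualification, its KKT points almost surely accumulate only at ordinary KKT points of (SBP). The scale $\ln N/N$ is sharp (Corollary 3.1, Example 4.2).
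4. If $\rho$ is known, $\nabla\Phi$ has a bounded unbiased estimator that uses a fixed regularization parameter. For $m=0$, it gives an expected stationarity gap $\delta$ after $O(\delta^{-3})$ exactly solved strongly convex subproblems. With samples only, $O(\delta^{-3-O(1/k)})$ subproblems suffice (Theorems 3.2 and 3.3, Corollary 3.2).

Compared with [2], we assume more about the noise. In return we drop strong monotonicity and obtain stationarity for the true objective.

Several tools come from earlier work. We use Robinson's normal map [12]. Changing variables from the noise to the optimizer is used in differential privacy [13], where a ridge term controls a ratio of Jacobians, and in selective inference [14]. Moving a parameter into a density before differentiating is the push-out method [15]. The iteration in Algorithm 1 follows [16, 17]. The new step is Lemma 2.4. It bounds the derivatives of the degenerate primal–dual density, and of its barrier counterpart, by a polynomial multiple of one probability density.

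§2 gives preliminaries and proves smoothness and consistency. §3 treats solution methods. §4 contains examples showing sharpness. §5 concludes.

## §2 Preliminaries and the relaxed problem

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $D^j$ for the $j$th derivative, and $\mathrm{Id}$ for the identity matrix. The operations $t_\pm=\max\{\pm t,0\}$ and $\varepsilon/u$ act componentwise. The projection onto $Y$ is $\Pi_Y$, and its normal cone is $\mathcal N_Y$.

A real square matrix $M$ is *monotone* if $a^\top Ma\ge0$ for all $a$. Its principal submatrices are then monotone, as is its inverse when it exists. Its determinant is nonnegative, because its real eigenvalues are.

**Proposition 2.1** (i) (Area formula, [18, §3.3].) If $O\subset\mathbf R^d$ is open, $\Psi:O\to\mathbf R^d$ is locally Lipschitz and $\phi\ge0$ is Borel, then

$$
\int_O\phi(z)\,|\det\nabla\Psi(z)|\,dz=\int\sum_{z\in\Psi^{-1}(\xi)}\phi(z)\,d\xi .
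$$

(ii) ([19, Theorem 2.3.3].) A variational inequality with a continuous strongly monotone map on a nonempty closed convex set has exactly one solution.

The map $\Pi_Y$ is nonexpansive and is the gradient of a convex function. It is therefore differentiable almost everywhere, with a symmetric Jacobian satisfying $0\preceq\nabla\Pi_Y\preceq\mathrm{Id}$.

Put $w=(y,u)$, $\mathcal K=Y\times\mathbf R^l_+$, $L=f+u^\top g$, and

$$
T(x,w)=\begin{pmatrix}\nabla_yL\\-g\end{pmatrix},\qquad A(x,w)=\nabla_wT=\begin{pmatrix}\nabla^2_{yy}L&\nabla_yg^\top\\-\nabla_yg&0\end{pmatrix}.
$$

The matrix $A$ is monotone when $u\ge0$, so $T(x,\cdot)$ is monotone on $\mathcal K$. The KKT pairs of (2) are the solutions of $\xi\in T(x,w)+\mathcal N_{\mathcal K}(w)$.

Fix an integer $k\ge2$, an open convex set $U\supset X$, and numbers $R\ge1$ and

$$
\Lambda\ge\max\{2,\,n_1,\,d,\,m,\,R,\,r,\,1/r,\,\operatorname{diam}X\}.
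$$

**Assumption 2.1** On $U\times\mathbf R^{n_2}$, the functions $f,g_i$ are $C^{k+2}$ and convex in $y$. The functions $F,G_i$ are Borel, and $C^k$ in $x$. For $x\in U$ and $\|y\|\le2R$, all these functions and derivatives have norm at most $\Lambda$.

**Assumption 2.2** There is a compact set $\Xi\subset\{\|\xi\|\le\Lambda\}$ such that, for every $(x,\xi)\in U\times\Xi$, problem (2) has a KKT pair of norm at most $R$.

**Assumption 2.3** The density $\rho$ is $C^k$ on $\mathbf R^d$. There is a probability density $q$, vanishing outside $\Xi$, such that

$$
\|D^j\rho(\xi+\eta)\|\le\Lambda q(\xi)\quad(\xi\in\mathbf R^d,\ \|\eta\|\le1/\Lambda,\ 0\le j\le k), \tag{4}
$$

$$
\int\sup_{\xi_i}q(\xi)\,d\xi_{-i}\le\Lambda\quad(1\le i\le d). \tag{5}
$$

Here $\xi_{-i}$ denotes the coordinates other than $\xi_i$.

These assumptions are in force throughout §2 and §3. **The letter $C$ denotes a constant between $1$ and $\Lambda^{a(k)}$, where $a(k)$ depends only on $k$.** Its value may change from line to line.

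**Remark 2.1** Assumption 2.2 holds if the feasible sets are uniformly bounded and have Slater points with a uniform margin. These are uniform versions of Assumptions 2.1–2.2 of [8]. Every $C^k$ density supported in the interior of $\Xi$ satisfies Assumption 2.3 for large $\Lambda$, with $q$ uniform on $\Xi$.

For independent noise, $\Lambda$ need only be polynomial in the dimension. Fix a $C^k$ density $\varrho$ supported in $[-1,1]$. Let $\rho=\prod_i\rho_i$, where $\rho_i(a)=\sigma^{-1}\varrho((a-\xi_i^0)/\sigma)$ and $0<\sigma\le1$. Put $\tau=\sigma/d$ and

$$
\bar\rho_i(a)=\max\{\tau^j|\rho_i^{(j)}(a')|:\ 0\le j\le k,\ |a'-a|\le\tau\}.
$$

Then $\rho_i\le\bar\rho_i\le\rho_i+O(1/(d\sigma))$, and $\bar\rho_i$ is supported in an interval of length $4\sigma$. Hence $1\le\int\bar\rho_i\le1+O(1/d)$. Take $q=\prod_i(\bar\rho_i/\int\bar\rho_i)$. For $\|\eta\|\le\tau$, each partial derivative of $\rho$ of order $j$ at $\xi+\eta$ is $O(\tau^{-j})q(\xi)$. Thus Assumption 2.3 holds if

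$$
\Xi\supset\xi^0+[-2\sigma,2\sigma]^d\quad\text{and}\quad\Lambda\ge c_0(d^{3/2}/\sigma)^k,
$$

where $c_0$ depends only on $\varrho$ and $k$.

By (4), $\Xi$ contains every point within distance $1/\Lambda$ of $\operatorname{supp}\rho$. If the distance is smaller than $1/\Lambda$, all the $b_i$ can be increased slightly without leaving $\Xi$, so Slater's condition holds. For such $\xi$, the strongly convex function (3) has a unique minimizer on $Y$. It is characterized by

$$
T(x,y,u)+(\varepsilon ry+\nu,\,-\varepsilon/u)=\xi,\qquad \nu\in\mathcal N_Y(y),\quad u>0. \tag{6}
$$

We first bound the solutions of (6) and of nearby systems.

**Lemma 2.1** There is $\theta_0\in[1/C,1/(2\Lambda)]$ with the following property. Let $x\in U$, $w=(y,u)\in\mathcal K$, $\nu\in\mathcal N_Y(y)$, $s\ge0$ and $0\le\varepsilon\le\theta_0$. Suppose that $u^\top s\le\theta_0(1+\|s\|)$ and that

$$
\tilde\xi=T(x,w)+(\varepsilon ry+\nu,-s)
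$$

lies within distance $\theta_0$ of $\operatorname{supp}\rho$. Then $\|w\|\le2R$.

**Proof** Assume $w\ne0$. The point $\xi'=\tilde\xi+w/(2\Lambda\|w\|)$ belongs to $\Xi$. Choose a KKT pair $w'=(y',u')$ for $\xi'$ with $\|w'\|\le R$, and let $s'$ be its slack vector. Monotonicity of $T$ and $\mathcal N_Y$ gives

$$
-\frac{\|w\|-R}{2\Lambda}\ge(\tilde\xi-\xi')^\top(w-w')\ge\varepsilon r\,y^\top(y-y')-(s-s')^\top(u-u')\ge-\varepsilon rR^2-u^\top s .
$$

The tangent inequality for $g_i(x,\cdot)$ at $0$ gives $0\le s_i=-g_i(x,y)-\tilde b_i\le2\Lambda+\Lambda\|y\|$. Hence $\|w\|\le R+C\theta_0(1+\|w\|)$, with $C$ independent of $\theta_0$. It suffices to choose $C\theta_0\le1/4$. ∎

The next lemma compares a possibly singular matrix with its regularization. For a fixed order of differentiation, the loss is polynomial in $d$.

**Lemma 2.2** Let $M$ be monotone of order at most $d$, and let $S$ be symmetric positive semidefinite. Suppose that $B=M+S$ satisfies $a^\top Ba\ge\lambda\|a\|^2$ for all $a$, where $\lambda>0$.

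(i) If $\|Z\|\le\lambda/(2d^2)$ and $j\ge0$, then, with $0^0=1$,

$$
\|(D^j\det)(M+Z)\|\le e^2(2jd^2/\lambda)^j\det B .
$$

(ii) If $B'$ is obtained from $B$ by deleting row and column $i$, then $\lambda/\|B\|^2\le\det B'/\det B\le1/\lambda$.

**Proof** (i) Put $\mu=\lambda/d$ and $M_\mu=M+\mu\,\mathrm{Id}$. Monotonicity gives $\|M_\mu a\|^2\ge\|Ma\|^2+\mu^2\|a\|^2$. Thus $\|MM_\mu^{-1}\|\le1$ and $\|M_\mu^{-1}\|\le1/\mu$. For every complex matrix $Z$ with $\|Z\|\le\lambda/d^2$, it follows that

$$
|\det(M+Z)|\le(1+1/d)^d\det M_\mu\le e\det M_\mu .
$$

For $\tau\ge0$ we have

$$
\frac{d}{d\tau}\ln\det(M_\mu+\tau S)=\operatorname{tr}\big(S^{1/2}(M_\mu+\tau S)^{-1}S^{1/2}\big)\ge0 .
$$

Since $\|B^{-1}\|\le1/\lambda$, this gives

$$
\det M_\mu\le\det(B+\mu\,\mathrm{Id})\le(1+\mu/\lambda)^d\det B\le e\det B.
$$

So $|\det(M+Z)|\le e^2\det B$ on the complex ball of radius $\lambda/d^2$. For $j\ge1$ and matrices $Z_1,\dots,Z_j$ of norm one, apply Cauchy's estimate to $\det(M+Z+\sum_i\tau_iZ_i)$ on the polydisc $|\tau_i|\le\lambda/(2jd^2)$.

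(ii) Let $a=B^{-1}e_i$. By Cramer's rule, the ratio equals $e_i^\top a=a^\top Ba$. This is at least $\lambda\|a\|^2\ge\lambda/\|B\|^2$ and at most $\|a\|\le1/\lambda$. ∎

We now change variables from the noise to the primal–dual solution. For $z=(v,t)\in\mathbf R^{n_2}\times\mathbf R^l$, write $y=\Pi_Y(v)$ and $\Pi z=(y,t_+)$. For $\mu\ge0$ define the normal map

$$
\Psi_x^\mu(z)=T(x,\Pi z)+\mu\Pi z+z-\Pi z .
$$

The map $z\mapsto w=\Pi z$ is a bijection from the solutions of $\Psi^\mu_x(z)=\xi$ to those of $\xi\in T(x,w)+\mu w+\mathcal N_{\mathcal K}(w)$. Its inverse is $z=w+\xi-T(x,w)-\mu w$.

At a point where $\Pi$ is differentiable, put

$$
Q=\operatorname{diag}(\nabla\Pi_Y(v)^{1/2},\mathrm{Id}_l),\qquad E=\operatorname{diag}(\mathrm{Id}_{n_2},0),\qquad I(t)=\{i:t_i>0\}.
$$

For $I\subset\{1,\dots,l\}$, let $\det_I$ be the principal minor on the first $n_2$ indices and the indices $n_2+i$, $i\in I$. For a parameter $\pi=(x,u,\eta,\varepsilon)\in U\times\mathbf R^l\times\mathbf R^d\times\mathbf R$, define

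$$
\begin{aligned}
H(v;\pi)&=T(x,y,u)+(\varepsilon ry+v-y,\,0)-\eta,\\
M(v;\pi)&=Q\big(A(x,y,u)+\varepsilon rE\big)Q+\mathrm{Id}-Q^2,\\
h_I(v;\pi)&=F(x,y)\,\rho(H(v;\pi))\,{\det}_IM(v;\pi).
\end{aligned} \tag{7}
$$

The matrix $M$ is monotone when $u\ge0$ and $\varepsilon\ge0$.

Put $\pi(x,t)=(x,t_+,(0,t_-),0)$, so that $\Psi^0_x(z)=H(v;\pi(x,t))$. With $P=\nabla\Pi(z)$, we have $\nabla\Psi_x^\mu=\mathrm{Id}+(A+\mu\,\mathrm{Id}-\mathrm{Id})P$. The identity $\det(\mathrm{Id}+ZP)=\det(\mathrm{Id}+P^{1/2}ZP^{1/2})$ therefore gives

$$
\det\nabla\Psi_x^\mu(z)={\det}_{I(t)}\big(M(v;\pi(x,t))+\mu Q^2\big)\ge0. \tag{8}
$$

From now on, fix

$$
\lambda=\frac1{6\Lambda^2},\qquad p_x(z)=q(\Psi_x^\lambda(z))\det\nabla\Psi_x^\lambda(z). \tag{9}
$$

**Lemma 2.3** Let $x\in U$.

(i) For almost every $\xi\in\Xi$, problem (2) has a unique solution and a unique KKT pair. For $\|\eta\|\le1/\Lambda$,

$$
\Phi(x;\eta):=\mathbb E\,F(x,y(x,\xi+\eta))=\int h_{I(t)}\big(v;x,t_+,(0,t_-)+\eta,0\big)\,dz. \tag{10}
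$$

(ii) The map $\Psi^\lambda_x$ is a bijection of $\mathbf R^d$. If $\xi$ has density $q$, then $z=(\Psi_x^\lambda)^{-1}(\xi)$ has density $p_x$, and

$$
\int_{\{|t_i|\le\tau\}}p_x(z)\,dz\le C\tau\qquad(\tau>0,\ 1\le i\le l). \tag{11}
$$

**Proof** (i) Let $Z_i$ be the set of $\xi$ having two KKT pairs with different $i$th coordinates. This set is $\sigma$-compact, because the KKT relation has a closed graph. On a line parallel to $e_i$, monotonicity gives $(w_i-w_i')(\xi_i-\xi_i')\ge0$. Distinct points of $Z_i$ on that line therefore give disjoint open intervals of values of $w_i$, so there are only countably many of them. By Fubini's theorem, $Z_i$ is null.

A multiplier of a convex program forms a KKT pair with every optimal solution. So the solution is also unique almost everywhere in $\Xi$, and $\Psi^0_x(z)=\xi$ has exactly one solution there. Apply the area formula to $F(x,y)\rho(\Psi_x^0(z)-\eta)$ and use (8) to obtain (10).

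(ii) Bijectivity follows from Proposition 2.1(ii), and the formula for the density follows from Proposition 2.1(i).

Let $\xi\in\Xi$ and $w=\Pi z$, and let $w^*$ be a KKT pair for $\xi$ with $\|w^*\|\le R$. Monotonicity gives $\lambda w^\top(w-w^*)\le0$, so $\|w\|\le R$.

Now take two points of $\Xi$ that differ only in $b_i$, and denote differences by $\Delta$. Strong monotonicity gives

$$
\lambda\|\Delta w\|^2\le\Delta b_i\,\Delta u_i\le|\Delta b_i||\Delta t_i|.
$$

Since $b_i=-g_i(x,y)+\lambda(t_i)_+-(t_i)_-$, we obtain

$$
|\Delta b_i|\le\Lambda\|\Delta w\|+|\Delta t_i|\le\tfrac12|\Delta b_i|+\Big(1+\frac{\Lambda^2}{2\lambda}\Big)|\Delta t_i| .
$$

On each line parallel to the $b_i$-axis, the points of $\Xi$ with $|t_i|\le\tau$ thus form a set of diameter at most $C\tau$. Now (5) gives (11). ∎

**Lemma 2.4** There is $\theta\in[1/C,\theta_0]$ with the following property. Let $\bar x\in U$, and let $\Pi$ be differentiable at $z=(v,t)$. Suppose that $\pi=(x,u,\eta,\varepsilon)$ satisfies

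$$
x\in U,\qquad u\ge0,\qquad\varepsilon\ge0,\qquad\|\pi-\pi(\bar x,t)\|\le\theta .
$$

Then, for every $I$ and $0\le j\le k$,

$$
\|D_\pi^jh_I(v;\pi)\|\le C^{\,1+|I\triangle I(t)|}\,p_{\bar x}(z). \tag{12}
$$

**Proof** If $H(v;\pi)\notin\operatorname{supp}\rho$, then $h_I$ vanishes near $\pi$ and there is nothing to prove. Otherwise, apply Lemma 2.1 with $s=t_-$ and $\nu=v-y$. Its hypotheses hold because

$$
u^\top t_-=(u-t_+)^\top t_-\le\theta\|t_-\|,\qquad \|\tilde\xi-H(v;\pi)\|=\|\eta-(0,t_-)\|\le\theta .
$$

Hence $\|(y,u)\|\le2R$ and $\|\Pi z\|\le3R$.

Write $\bar\pi=\pi(\bar x,t)$. On the segment from $\bar\pi$ to $\pi$, the $\pi$-derivatives of $H$ and $M$ of orders $1,\dots,k$ are bounded by a constant $C$ independent of $\theta$. We can therefore choose $\theta\ge1/C$ so that

$$
\|H(v;\pi)-\Psi^\lambda_{\bar x}(z)\|\le\frac1{2\Lambda}+3R\lambda\le\frac1\Lambda,\qquad \|M(v;\pi)-M(v;\bar\pi)\|\le\frac{\lambda}{2d^2}.
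$$

By the first inequality, (4) and the chain rule,

$$
\|D^j_\pi[\rho(H(v;\pi))]\|\le C\,q(\Psi^\lambda_{\bar x}(z)).
$$

Let $B=M(v;\bar\pi)+\lambda Q^2$. Its norm is at most $C$, and its symmetric part is at least $\mathrm{Id}-Q^2+\lambda Q^2\succeq\lambda\,\mathrm{Id}$. Apply Lemma 2.2(i) to the principal submatrix belonging to $I$. Then apply Lemma 2.2(ii) once for each element of $I\triangle I(t)$. This gives

$$
\|D^j_\pi{\det}_IM(v;\pi)\|\le C\,{\det}_IB\le C^{\,1+|I\triangle I(t)|}\,{\det}_{I(t)}B .
$$

The $x$-derivatives of $F$ are bounded by $\Lambda$, since $\|y\|\le2R$. Leibniz's rule, (8) and (9) now give (12). ∎

**Theorem 2.1** Under Assumptions 2.1–2.3, $\Phi$ is $C^k$ on $U$, and

$$
\|D^j\Phi(x)\|\le C\qquad(x\in U,\ 0\le j\le k).
$$

The same holds for each $\Gamma_i$, and for $\Phi(x;\eta)$ as a function of $(x,\eta)$ on $U\times\{\|\eta\|<\theta/2\}$.

**Proof** For fixed $z$, the point $y$, the set $I(t)$ and the matrix $Q$ do not depend on $(x,\eta)$. So the integrand in (10) is $C^k$ in $(x,\eta)$. Fix $\bar x\in U$. For $\|x-\bar x\|<\theta/2$ and $\|\eta\|<\theta/2$, Lemma 2.4 bounds its derivatives by $Cp_{\bar x}$, and $\int p_{\bar x}=1$. Differentiation under the integral sign proves the claim. For $\Gamma_i$, replace $F$ by $G_i$. ∎

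**Theorem 2.2** Under Assumptions 2.1–2.3, there is $\varepsilon_0\in[1/C,1/2]$ such that, for $0<\varepsilon\le\varepsilon_0$, the function $\Phi^\varepsilon$ is $C^k$ on $U$ and

$$
\sup_{x\in U}\|D^j\Phi^\varepsilon(x)-D^j\Phi(x)\|\le C\varepsilon\ln(1/\varepsilon)\qquad(0\le j\le k-1). \tag{13}
$$

The same holds for each $\Gamma_i^\varepsilon$.

**Proof** Let $C_1$ be the constant in (12). Put $\vartheta=\theta/(4d)$ and $\varepsilon_0=\vartheta^2/(C_1d)$.

*Step 1: expansion over index sets.* By (6), for $\xi\in\operatorname{supp}\rho$ the equation

$$
H(v;x,u,(0,\varepsilon/u),\varepsilon)=\xi
$$

has exactly one solution $(v,u)$ with $u>0$, and $\Pi_Y(v)=y^\varepsilon(x,\xi)$. Lemma 2.1 gives $\|(y^\varepsilon,u)\|\le2R$. As in (8), the Jacobian determinant with respect to $(v,u)$ is

$$
\det\big(M+\operatorname{diag}(0,\varepsilon/u^2)\big)=\sum_I{\det}_IM\prod_{i\notin I}\frac{\varepsilon}{u_i^2}.
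$$

All terms are nonnegative. The area formula gives

$$
\Phi^\varepsilon(x)=\sum_I\int_{u>0}h_I\big(v;x,u,(0,\varepsilon/u),\varepsilon\big)\prod_{i\notin I}\frac{\varepsilon}{u_i^2}\,dv\,du. \tag{14}
$$

*Step 2: return to the variable $t$.* For a scalar $t\ne0$, define

$$
(u^\varepsilon(t),s^\varepsilon(t))=\begin{cases}(t,\ \varepsilon/t),&t>0,\\(\varepsilon/|t|,\ |t|),&t<0,\end{cases}\qquad \alpha(t)=\mathbf 1_{\{t\ge\varepsilon/\vartheta\}}+\frac{\varepsilon}{t^2}\mathbf 1_{\{t<-\vartheta\}} .
$$

For every Borel function $\phi\ge0$,

$$
\begin{aligned}
\int_0^\infty\phi(u,\varepsilon/u)\,du&=\int\phi(u^\varepsilon(t),s^\varepsilon(t))\,\alpha(t)\,dt,\\
\int_0^\infty\phi(u,\varepsilon/u)\,\frac{\varepsilon}{u^2}\,du&=\int\phi(u^\varepsilon(t),s^\varepsilon(t))\,\alpha(-t)\,dt .
\end{aligned}
$$

For the first identity, substitute $t=u$ when $u\ge\varepsilon/\vartheta$ and $t=-\varepsilon/u$ otherwise. The second follows by exchanging $u$ and $s=\varepsilon/u$.

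Apply these identities to each coordinate in (14). With $\pi^\varepsilon(x,t)=(x,u^\varepsilon(t),(0,s^\varepsilon(t)),\varepsilon)$, we obtain

$$
\Phi^\varepsilon(x)=\int\sum_I\omega_I(t)\,h_I(v;\pi^\varepsilon(x,t))\,dz,\qquad\omega_I(t)=\prod_{i\in I}\alpha(t_i)\prod_{i\notin I}\alpha(-t_i). \tag{15}
$$

*Step 3: comparison of the integrands.* If $|t_i|<\varepsilon/\vartheta$ for some $i$, all the weights $\omega_I(t)$ vanish, because $\varepsilon/\vartheta\le\vartheta$. Otherwise,

$$
\omega_{I(t)}(t)=1,\qquad\omega_I(t)\le(\varepsilon/\vartheta^2)^{|I\triangle I(t)|},
$$

$$
\|\pi^\varepsilon(x,t)-\pi(x,t)\|\le\varepsilon+\sum_i\frac{\varepsilon}{|t_i|}\le\frac\theta2 . \tag{16}
$$

In this second case, for $\|x-\bar x\|<\theta/2$ and $j\le k$, Lemma 2.4 gives

$$
\sum_{I\ne I(t)}\omega_I\|D_x^jh_I\|\le C_1\big[(1+C_1\varepsilon/\vartheta^2)^l-1\big]p_{\bar x}\le C\varepsilon\,p_{\bar x}. \tag{17}
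$$

The term $I=I(t)$ is at most $C_1p_{\bar x}$. Hence (15) can be differentiated $k$ times under the integral sign.

Now let $j\le k-1$ and $\bar x=x$. We claim that the $j$th $x$-derivatives of the integrands of (15) and of (10) with $\eta=0$ differ by at most

$$
C\Big(\varepsilon+\sum_{i=1}^l\min\{1,\varepsilon/|t_i|\}\Big)p_x(z). \tag{18}
$$

In the first case this follows from (12), since one of the minima is at least $\vartheta\ge1/C$. In the second case, use (17) for $I\ne I(t)$. For $I=I(t)$, use (16) and the mean value theorem between $\pi(x,t)$ and $\pi^\varepsilon(x,t)$, with (12) at order $j+1$.

Finally, (11) gives

$$
\int\min\{1,\varepsilon/|t_i|\}\,p_x\,dz=\int_0^1\!\int_{\{|t_i|<\varepsilon/a\}}p_x\,dz\,da\le\varepsilon+\int_\varepsilon^1\frac{C\varepsilon}{a}\,da\le C\varepsilon\ln(1/\varepsilon).
$$

Integrating (18) proves (13). ∎

**Remark 2.2** One may take $F$ to be the indicator of any Borel set of responses. Thus $\mathbb P\{y(x,\xi)\in B\}$ is $C^k$ in $x$, uniformly in $B$, and the law of $y^\varepsilon$ converges to that of $y$ in total variation. The data may also depend on further random quantities, such as matrix entries. If the assumptions hold conditionally with the same $\Lambda$, both theorems follow by averaging.

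## §3 Methods for solving the stochastic bilevel program

By Theorem 2.1, (SBP) is a smooth nonlinear program, so the usual stationarity notions apply.

**Definition 3.1** A feasible point $x$ is a *KKT point* of (SBP) if there is $\mu\in\mathbf R_+^m$ with

$$
0\in\nabla\Phi(x)+\sum_{i=1}^m\mu_i\nabla\Gamma_i(x)+\mathcal N_X(x),\qquad\mu^\top\Gamma(x)=0. \tag{19}
$$

The *no nonzero abnormal multiplier constraint qualification* (NNAMCQ) holds at $x$ if (19), with $\nabla\Phi(x)$ deleted, has no nonzero solution $\mu\ge0$. For $m=0$, stationarity is measured by

$$
\operatorname{gap}(x)=\max_{x'\in X}\nabla\Phi(x)^\top(x-x'),
$$

which vanishes exactly at KKT points.

We first consider the problem that the SQP method of [8] would be given. Let $Y=\mathbf R^{n_2}$, and let $\xi^j=(c^j,b^j)$, $j\ge1$, be independent samples from $\rho$. The relaxed scenario problem is

$$
\begin{aligned}
(\mathrm P_N^\varepsilon)\quad\min_{x\in X,\ y^1,\dots,y^N}\ &\frac1N\sum_{j=1}^NF(x,y^j)\\
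\text{s.t.}\quad&\frac1N\sum_{j=1}^NG(x,y^j)\le0,\\
&\nabla_yf_\varepsilon^r(x,y^j,\xi^j)=0,\quad g(x,y^j)+b^j<0,\quad j=1,\dots,N.
\end{aligned}
$$

Its last line says that $y^j=y^\varepsilon(x,\xi^j)$. Denote the resulting objective and constraint functions of $x$ by $\Phi_N^\varepsilon$ and $\Gamma^\varepsilon_{N,i}$.

**Assumption 3.1** $Y=\mathbf R^{n_2}$. The functions $F,G_i$ are jointly $C^2$, with derivatives bounded by $\Lambda$ for $x\in U$ and $\|y\|\le2R$.

**Theorem 3.1** Let Assumptions 2.1–2.3 and 3.1 hold. Let $0<\varepsilon\le\varepsilon_0$ and $0<\beta<1$, and put $\kappa=\ln(1/(\varepsilon\beta))/(N\varepsilon)$. With probability at least $1-\beta$,

$$
\sup_{x\in X}\Big(|\Phi_N^\varepsilon-\Phi|+\|\nabla\Phi_N^\varepsilon-\nabla\Phi\|\Big)\le C\big(\varepsilon\ln(1/\varepsilon)+\sqrt\kappa+\kappa\big), \tag{20}
$$

and the same bound holds for every $\Gamma_{N,i}^\varepsilon-\Gamma_i$.

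**Proof** Let $w=(y,u)$ solve (6), where now $\nu=0$. The Jacobian of this system is $A+S$, with $S=\operatorname{diag}(\varepsilon r\,\mathrm{Id},\varepsilon/u^2)\succ0$. So $w$ is $C^2$ near $U\times\operatorname{supp}\rho$. Writing $J=(A+S)^{-1}$, we have

$$
\nabla_\xi w=J,\qquad\nabla_xw=-J\,\nabla_xT .
$$

On $\operatorname{supp}\rho$, Lemma 2.1 gives $\|w\|\le2R$. The slacks are then at most $2\Lambda$, so $\varepsilon/(2\Lambda)\le u_i\le2R$. Hence $S\succeq(\varepsilon/C)\mathrm{Id}$, and $\|J\|$ and $\|\nabla_xw\|$ are at most $C/\varepsilon$. The total $x$-derivative of $A+S$ is at most $C\varepsilon^{-3}$, so $\|D_x^2w\|\le C\varepsilon^{-5}$.

The second moment of $J$ is much smaller than its worst-case square. Indeed,

$$
J_{ii}=(Je_i)^\top(A+S)(Je_i)\ge(\varepsilon/C)\|Je_i\|^2.
$$

Summing over $i$, integrating by parts and using (4), we get

$$
\mathbb E\|J\|^2\le\frac C\varepsilon\int\rho\,\operatorname{div}_\xi w\,d\xi=-\frac C\varepsilon\int w^\top\nabla\rho\,d\xi\le\frac C\varepsilon .
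$$

Thus $F(x,y^\varepsilon(x,\xi))$ and each of its first partial derivatives in $x$ are bounded by $C/\varepsilon$, have variance at most $C/\varepsilon$, and are $C\varepsilon^{-5}$-Lipschitz on $X$. The same holds for $G_i$.

By Bernstein's inequality, at a fixed $x$ each sample mean is within

$$
C\Big(\sqrt{\tau/(N\varepsilon)}+\tau/(N\varepsilon)\Big)
$$

of its expectation, except with probability $2e^{-\tau}$. Take an $\varepsilon^6$-net of $X$ with at most $(3\Lambda\varepsilon^{-6})^{n_1}$ points. A union bound over this net and the $(m+1)(n_1+1)$ functions requires only $\tau=C\ln(1/(\varepsilon\beta))$. Passing from the net to $X$ adds at most $C\varepsilon$. Theorem 2.2 bounds the remaining bias. ∎

**Corollary 3.1** Let Assumptions 2.1–2.3 and 3.1 hold, and suppose that $\varepsilon_N\to0$ and $N\varepsilon_N/\ln N\to\infty$. Almost surely, the following holds for every sequence $x_N$ of $x$-components of KKT points of $(\mathrm P_N^{\varepsilon_N})$. Each accumulation point is feasible for (SBP), and it is a KKT point of (SBP) if NNAMCQ holds there.

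**Proof** Take $\beta=N^{-2}$ in Theorem 3.1. By the Borel–Cantelli lemma, all values and gradients converge uniformly on $X$, almost surely. This gives feasibility.

Since $\nabla_{yy}^2f^r_\varepsilon$ is nonsingular, the equality multipliers of $(\mathrm P_N^\varepsilon)$ can be eliminated. What remains is (19) for $\Phi_N^{\varepsilon_N}$ and $\Gamma_N^{\varepsilon_N}$, with some multiplier $\mu_N$. Divide by $1+\|\mu_N\|$ and pass to a convergent subsequence, using the closed graph of $\mathcal N_X$. NNAMCQ excludes a zero limiting coefficient of $\nabla\Phi$. ∎

No boundedness of the equality multipliers is needed, in contrast to [8, Theorem 3.3]. For $m=0$, $\varepsilon=N^{-1/3}$ and $N\ge C$, (20) gives $\operatorname{gap}(x_N)\le CN^{-1/3}\ln N$ with probability at least $1-N^{-2}$. The condition on $\varepsilon_N$ has the same form as the bandwidth condition in kernel density estimation [20].

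We next remove the bias altogether. Assumption 3.1 is no longer used. Given $\bar x\in X$, draw $\xi=(c,b)$ from $q$ and solve the strongly convex problem

$$
\min_{y\in Y}\ f(\bar x,y)-c^\top y+\frac\lambda2\|y\|^2+\frac1{2\lambda}\big\|(g(\bar x,y)+b)_+\big\|^2, \tag{21}
$$

with the fixed $\lambda$ of (9). Put

$$
u=(g(\bar x,y)+b)_+/\lambda,\qquad w=(y,u),\qquad z=(v,t)=w+\xi-T(\bar x,w)-\lambda w.
$$

Keeping $z$ fixed, define the random function

$$
W(x)=\frac{h_{I(t)}(v;\pi(x,t))}{p_{\bar x}(z)}. \tag{22}
$$

For $Y=\mathbf R^{n_2}$ and $I=I(t)$, this reads

$$
W(x)=F(x,y)\,\frac{\rho\big(T(x,w)-(0,t_-)\big)}{q(\xi)}\;\frac{\det_IA(x,w)}{\det_I\big(A(\bar x,w)+\lambda\,\mathrm{Id}\big)} .
$$

Differentiating $W$ requires no further lower-level solution.

**Theorem 3.2** Under Assumptions 2.1–2.3, for $x\in U$ with $\|x-\bar x\|<\theta$ and for $0\le j\le k$,

$$
\mathbb E\,D^jW(x)=D^j\Phi(x).
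$$

Almost surely, $\|D^jW(x)\|\le C$ for all these $x$ and $j$.

**Proof** The optimality condition of (21) says that $\Psi^\lambda_{\bar x}(z)=\xi$. By Lemma 2.3(ii), $z$ has density $p_{\bar x}$. In particular, $\Pi$ is almost surely differentiable at $z$, and $p_{\bar x}(z)>0$.

The bound is (12). By (12), the numerator of (22) and its derivatives also vanish wherever $p_{\bar x}$ does. Hence

$$
\mathbb E\,D^jW(x)=\int D_x^jh_{I(t)}(v;\pi(x,t))\,dz=D^j\Phi(x).\qquad∎
$$

For the rest of this section let $m=0$. We assume that $\Lambda$ is known, that (21) and linear minimization over $X$ are solved exactly, and that $\nabla\Pi_Y$ can be evaluated where it exists.

---

**Algorithm 1** A stochastic method with fixed regularization

**Input:** $x_0\in X$ and an iteration count $K$. Put $a=K^{-2/3}$. For $j=0,\dots,K-1$, perform steps 1–3.

1: Draw a fresh $\xi$ from $q$, solve (21) at $\bar x=x_j$, and form $W_j$ by (22).

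2: If $j=0$, put $\gamma_0=\nabla W_0(x_0)$. Otherwise put

$$
\gamma_j=\nabla W_j(x_j)+(1-a)\big(\gamma_{j-1}-\nabla W_j(x_{j-1})\big).
$$

3: Choose $\hat x_j\in\arg\min_{x\in X}\gamma_j^\top x$ and put $x_{j+1}=x_j+a(\hat x_j-x_j)$.

**Output:** a point $x^{\rm out}$ chosen uniformly from $x_0,\dots,x_{K-1}$.

---

**Theorem 3.3** Let Assumptions 2.1–2.3 hold and let $m=0$. Suppose that $\rho$, $\nabla\rho$ and $q$ can be evaluated and that $q$ can be sampled. If $K>(\Lambda/\theta)^{3/2}$, then

$$
\mathbb E\operatorname{gap}(x^{\rm out})\le CK^{-1/3}.
$$

Thus, for $0<\delta\le1$, an expected gap of at most $\delta$ requires at most $C\delta^{-3}$ solutions of (21).

**Proof** Consecutive iterates are at distance at most $a\Lambda<\theta$, so Theorem 3.2 applies. The error $\Delta_j=\gamma_j-\nabla\Phi(x_j)$ satisfies $\Delta_j=(1-a)\Delta_{j-1}+\zeta_j$. Here $\zeta_j$ is the vector

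$$
\nabla W_j(x_j)-(1-a)\nabla W_j(x_{j-1})
$$

minus its conditional mean given the past. The bounds on $\nabla W_j$ and $\nabla^2W_j$ show that this vector has norm at most $Ca$. Hence

$$
\mathbb E\|\Delta_j\|^2\le(1-a)^2\,\mathbb E\|\Delta_{j-1}\|^2+Ca^2,
$$

and so $\mathbb E\|\Delta_j\|\le C((1-a)^j+\sqrt a)$.

The choice of $\hat x_j$ gives $\nabla\Phi(x_j)^\top(\hat x_j-x_j)\le-\operatorname{gap}(x_j)+\Lambda\|\Delta_j\|$. By Theorem 2.1,

$$
\Phi(x_{j+1})\le\Phi(x_j)-a\operatorname{gap}(x_j)+a\Lambda\|\Delta_j\|+Ca^2 .
$$

Summing over $j$ and taking expectations yields

$$
\mathbb E\operatorname{gap}(x^{\rm out})\le C\Big(\frac1{aK}+\sqrt a+a\Big)\le CK^{-1/3}.\qquad∎
$$

If $\rho$ is unknown, we add a small known noise and cancel its effect by Richardson extrapolation.

**Corollary 3.2** Let Assumptions 2.1–2.3 hold and let $m=0$. Suppose that $\rho$ is accessible only through independent samples. There is an absolute constant $a_*$ such that, for $0<\delta\le1$, an expected gap of at most $\delta$ can be reached with $C\delta^{-3-a_*/k}$ samples and problems of the form (21). Their regularization parameter now depends on $\delta$.

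**Proof** Let $\zeta\in[-1,1]^d$ be independent of $\xi$, with independent coordinates having a fixed smooth density. Put $p=k-1$, take $0<\sigma\le\theta/(4k\sqrt d)$, and define

$$
\tilde\Phi(x)=\sum_{i=1}^p(-1)^{i+1}\binom pi\,\mathbb E\,F(x,y(x,\xi+i\sigma\zeta)).
$$

Up to sign, $\nabla\Phi-\nabla\tilde\Phi$ is the mean of a $p$th finite difference of $\nabla_x\Phi(x;\cdot)$ with step $\sigma\zeta$. Theorem 2.1 gives $\|\nabla\Phi-\nabla\tilde\Phi\|\le C\sigma^p$.

Given a sample $\xi^0$, the vector $\xi^0+i\sigma\zeta$ has a known product density, and $\xi^0+[-2i\sigma,2i\sigma]^d\subset\Xi$. By Remark 2.1, this conditional problem satisfies Assumptions 2.1–2.3 with $k$ replaced by $2$ and $\Lambda$ replaced by $O(\Lambda^3\sigma^{-2})$.

Form (22) for each of the $p$ conditional problems, and combine the results with the coefficients above. By Theorem 3.2, this gives an unbiased estimator of $\tilde\Phi$ and of its first two derivatives. It and these derivatives are bounded by $C\sigma^{-a_0}$ within distance $\sigma^{a_0}/C$ of $\bar x$, where $a_0$ is absolute.

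Run Algorithm 1 with this estimator, using a fresh $\xi^0$ in each iteration. For $K\ge C\sigma^{-3a_0/2}$, the proof of Theorem 3.3 applied to $\tilde\Phi$ gives

$$
\mathbb E\operatorname{gap}(x^{\rm out})\le C\big(\sigma^{-a_0}K^{-1/3}+\sigma^p\big).
$$

Choose $\sigma=(\delta/C)^{1/p}$ and $K=\lceil C\delta^{-3-3a_0/p}\rceil$. Since $p\ge k/2$, we may take $a_*=6a_0$. ∎

## §4 Examples

The examples are analytic. In each, $n_1=n_2=1$, $m=0$, $Y=\mathbf R$, and $U$ is a bounded interval. The first two satisfy all our assumptions for suitable $R$ and $\Lambda$.

**Example 4.1 (The rate in Theorem 2.2 is sharp.)** Let $f=\frac12y^2-xy$, $g=-y$ and $F=y$. Let $\rho$ be smooth and compactly supported. Let $\varrho$ be the density of $b-c$, and let $U$ contain its support.

Put $a=x+c-b$, $\varepsilon'=\varepsilon/(1+\varepsilon r)$ and $\chi_\varepsilon(a)=(a+\sqrt{a^2+4\varepsilon})/2$. Then

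$$
y=b+a_+,\qquad y^\varepsilon=b+\chi_{\varepsilon'}\Big(\frac{x+c}{1+\varepsilon r}-b\Big)=b+\chi_{\varepsilon'}(a)+O(\varepsilon).
$$

The function $\chi_\varepsilon(a)-a_+$ lies between $0$ and $\varepsilon/|a|$. Its integral over $[-1,1]$ is $\varepsilon\ln(1/\varepsilon)+O(\varepsilon)$. Since $\varrho$ is Lipschitz, uniformly in $x$,

$$
\Phi^\varepsilon(x)-\Phi(x)=\varrho(x)\,\varepsilon\ln(1/\varepsilon)+O(\varepsilon).
$$

The function $\varrho$ is not a polynomial on $U$, so it has a nonzero finite difference of every order. Hence the rate in (13) is attained for every $j$.

**Example 4.2 (The scale $\ln N/N$ is sharp.)** Let $X=[-1,1]$, $f=xy$, $g=(y-1,-y-1)$ and $F=y+x/8$. Let $c,b_1,b_2$ be independent, with smooth compactly supported densities. Assume that $|b_i|\le1/4$ and $\mathbb Eb_i=0$. Let the density of $c$ be at most $1/8$, and equal to $1/8$ on $[-2,2]$.

The follower chooses $y=1-b_1$ if $x<c$ and $y=b_2-1$ if $x>c$. Thus $\Phi'=-1/8$ on $X$, and the only KKT point is $x=1$.

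For a fixed scenario, the derivative of $F(x,y(x,\xi))$ is $+1/8$ wherever it exists. So differentiating exact lower-level solutions gives the wrong sign. The unrelaxed optimistic scenario problem has a local minimizer at every sampled $c^j\in(-1,1)$.

*Claim.* If $\varepsilon_N>0$ and $N\varepsilon_N/\ln N\to0$, then every fixed open interval in $X$ contains a local minimizer of $\Phi_N^{\varepsilon_N}$ with probability tending to one.

**Proof** Write $\varepsilon=\varepsilon_N$. Let $s_1,s_2$ be the slacks at $y^\varepsilon$, and put $\Sigma=r+s_1^{-2}+s_2^{-2}$. The optimality condition is

$$
(c-x)/\varepsilon=ry^\varepsilon+1/s_1-1/s_2 .
$$

It gives $\partial_xy^\varepsilon=-1/(\varepsilon\Sigma)$. Since $|y^\varepsilon|\le2$, the Cauchy–Schwarz inequality gives $(c-x)^2/\varepsilon^2\le(4r+2)\Sigma$. Therefore

$$
(\Phi_N^\varepsilon)'(x)\ge\frac18-\frac{(4r+2)\varepsilon}{N}\sum_{j=1}^N\frac1{(c^j-x)^2}. \tag{23}
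$$

Put $\tau=\ln N/N$. In the right half of the given interval, choose on the order of $1/\tau$ disjoint windows of length $2\tau$. Let $Z$ count the windows that contain no $c^j$. Each window is empty with probability $(1-\tau/4)^N\sim N^{-1/4}$, so $\mathbb EZ\to\infty$. These events are pairwise negatively correlated. By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with probability tending to one.

Given that a window is empty, the subtracted term in (23) at its centre has expectation $O(\varepsilon/\tau)=o(1)$. Let $Z'$ count the empty windows at whose centre this term is at least $1/8$. By Markov's inequality, $\mathbb EZ'=o(\mathbb EZ)$, and so $Z'<\mathbb EZ/2$ with probability tending to one. When both events occur, the derivative is positive at some centre.

At two fixed points of the left half, $\Phi_N^{\varepsilon_N}\to\Phi$ in probability, by boundedness and Theorem 2.2. Since $\Phi'<0$, the mean value theorem gives a point of negative derivative between them, with probability tending to one. A local minimizer lies between this point and the point of positive derivative. ∎

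By Theorem 3.1, if instead $\varepsilon_N\to0$ and $N\varepsilon_N/\ln N\to\infty$, then almost surely $x=1$ is the only stationary point for all large $N$. In this example the relaxation removes every spurious local minimizer of the scenario problem, and decreasing $\varepsilon$ too far restores them.

**Example 4.3 (Neither kind of noise can simply be omitted.)** If $c\equiv0$ in Example 4.2, then $\Phi$ is discontinuous at $0$. Now take $f=-y$, $g=(y-x,y+x)$, $F=y$ and $b\equiv0$, with any cost noise satisfying $|c|\le1/2$. Then $\Phi(x)=-|x|$, which is not differentiable at $0$.

## §5 Conclusion

Under smooth additive noise in the follower's cost and right-hand sides, and with bounded KKT pairs, a stochastic bilevel program with a smooth convex lower level is a smooth nonlinear program with polynomial derivative bounds. The Tikhonov-regularized interior penalty recovers its derivatives uniformly at a sharp rate. With $N$ scenarios and all lower-level constraints penalized, the penalty parameter should tend to zero more slowly than $\ln N/N$. Reweighting one regularized solution gives exactly unbiased derivatives when the density is known.

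The bounds deteriorate as the noise vanishes, so they do not strengthen the stationarity conclusion for deterministic problems. The complexity estimates count exact subproblem solutions, and we do not claim that their exponents are optimal.

## References

[1] Dempe S. Foundations of Bilevel Programming[M]. Dordrecht: Kluwer, 2002.

[2] Cui S, Shanbhag U V, Yousefian F. Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs[J]. Mathematical Programming, 2023, 198: 1153-1225.

[3] Chen L, Xu J, Zhang J. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis[C]. Conference on Learning Theory, 2024.

[4] Burtscheidt J, Claus M, Dempe S. Risk-averse models in bilevel stochastic linear programming[J]. SIAM Journal on Optimization, 2020, 30(1): 377-406.

[5] Claus M. On continuity in risk-averse bilevel stochastic linear programming with random lower level objective function[J]. Operations Research Letters, 2021, 49(3): 412-417.

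[6] Berthet Q, Blondel M, Teboul O, et al. Learning with differentiable perturbed optimizers[C]. Advances in Neural Information Processing Systems, 2020.

[7] Borges P, Sagastizábal C, Solodov M. A regularized smoothing method for fully parameterized convex problems with applications to convex and nonconvex two-stage stochastic programming[J]. Mathematical Programming, 2021, 189: 117-149.

[8] Du M, Xu M, Duan Q. A relaxed sequence quadratic programming method for solving bilevel programming problems (in Chinese)[J]. Applied Mathematics: A Journal of Chinese Universities (Ser. A), 2024, 39(2): 182-198.

[9] Xu M, Dai Y-H, Liu X-W, Wang B. Enhanced barrier-smoothing technique for bilevel optimization with nonsmooth mappings. arXiv:2408.09661, 2024.

[10] Jiang X, Li J, Hong M, Zhang S. A barrier function approach for bilevel optimization with coupled lower-level constraints: formulation, approximation and algorithms. arXiv:2410.10670, 2024.

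[11] Mandi J, Guns T. Interior point solving for LP-based prediction+optimisation[C]. Advances in Neural Information Processing Systems, 2020.

[12] Robinson S M. Normal maps induced by linear transformations[J]. Mathematics of Operations Research, 1992, 17(3): 691-714.

[13] Chaudhuri K, Monteleoni C, Sarwate A D. Differentially private empirical risk minimization[J]. Journal of Machine Learning Research, 2011, 12: 1069-1109.

[14] Tian Harris X, Panigrahi S, Markovic J, Bi N, Taylor J. Selective sampling after solving a convex problem. arXiv:1609.05609, 2016.

[15] Rubinstein R Y. Sensitivity analysis of discrete event systems by the "push out" method[J]. Annals of Operations Research, 1992, 39: 229-250.

[16] Cutkosky A, Orabona F. Momentum-based variance reduction in non-convex SGD[C]. Advances in Neural Information Processing Systems, 2019.

[17] Zhang M, Shen Z, Mokhtari A, Hassani H, Karbasi A. One sample stochastic Frank-Wolfe[C]. International Conference on Artificial Intelligence and Statistics, 2020.

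[18] Evans L C, Gariepy R F. Measure Theory and Fine Properties of Functions[M]. Boca Raton: CRC Press, 1992.

[19] Facchinei F, Pang J-S. Finite-Dimensional Variational Inequalities and Complementarity Problems[M]. New York: Springer, 2003.

[20] Silverman B W. Weak and strong uniform consistency of the kernel estimate of a density and its derivatives[J]. The Annals of Statistics, 1978, 6(1): 177-184.
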